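\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bmY}{\mathbf{Y}}
\newcommand{\bmQ}{\mathbf{Q}}
\newcommand{\rdb}{\rho_{\mathrm{DB}}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}~~}

\begin{document}

\title{Evaluating the Re-identification Risk of a Whole\\ Pseudonymized Database from a Single Record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Re-identification risk in the local model is usually measured on one record, whereas a breach exposes the records of all users. An adversary who holds all of them can rule out candidates for one record by matching them to others. In this paper, we prove that this gains at most a constant factor. For any number of independent users with arbitrary distributions, if a single record can be re-identified with probability at most $\rho$, then every attack on the whole database re-identifies an expected fraction $O(\rho)$ of the records. This follows from a stronger theorem. Outside a fixed set of user--record pairs of probability $O(\rho\ln(1/\delta)/\epsilon^2)$, the other records multiply the posterior probability of the true owner by at most $e^\epsilon$, with probability at least $1-\delta$. The bound is optimal in $\rho$, $\epsilon$, and $\delta$. It has the form of privacy amplification by shuffling, but it assumes neither differential privacy nor a small alphabet. We also show that the constant factor cannot be below $2$, and that $\rho=1/2$ is the exact level at which re-identification of almost all users first becomes possible.
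\end{abstract}

\noindent\textbf{Keywords:} Bayes error, local privacy model, pseudonymization, re-identification, shuffling

\section{Introduction}
\label{sec:intro}
Location traces, ratings, and browsing interests are often stored without user IDs. Such records can still be traced to their owners by an adversary who knows how each user tends to behave \cite{NS08}. LDP (Local Differential Privacy) prevents this, but it may add much more noise than is needed for that purpose. Murakami and Takahashi \cite{MT21} therefore proposed to measure re-identification risk directly. Their PIE (Personal Information Entropy) is the mutual information between a random user and her obfuscated record. They suggested its R\'enyi-type analogs as a route to stronger guarantees.

All of these measures describe an adversary who sees \emph{one} record. In both of the scenarios that motivate \cite{MT21}, however, the adversary may see \emph{all} of them. The first is a service that needs no login, where the data collector receives every report. The second is pseudonymization, where an intruder copies the entire table.

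This matters because each user owns exactly one record. Suppose that every record narrows its owner down to two users. A single record is then re-identified with probability $1/2$. In the database, a user who appears in only one record must own it, which settles further records, and so on. This process can re-identify almost everybody (Proposition~\ref{prop:pairs}). If such a cascade could also turn a very small risk into a much larger one, single-record measures would be unsuitable for pseudonymized data.

Carey \emph{et al.}~\cite{Carey23} formalized both adversaries and gave an example in which the second is more accurate by a factor of $7/6$. To our knowledge, no absolute upper bound on this factor has been published. The difficulty is that the posterior given the database is a ratio of permanents, and that one record can affect another through an arbitrarily long chain of users.

\para{Our Contributions.}Let $\rho$ and $\rdb$ be the optimal re-identification probabilities from one record and from the database, respectively. For independent users with arbitrary distributions, we prove the following.

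\para{1) An Optimal Bound on the Linkage Loss.}We define the \emph{linkage loss} as the logarithm of the factor by which the other records raise the posterior probability of the true owner. We show that it is at most $\epsilon$ with probability $1-\delta$, except on a set of user--record pairs of probability $O(\rho\ln(1/\delta)/\epsilon^2)$ (Theorem~\ref{thm:main}). We also give a matching lower bound (Proposition~\ref{prop:lower}).

\para{2) Equivalence of the Two Adversaries.}We deduce that $\rho\le\rdb\le C_0\rho$ for an absolute constant $C_0$. The same holds for attacks that output a list of candidates or guess an attribute of the owner (Theorem~\ref{thm:factor}). The number of re-identified records also has an exponential tail (Corollary~\ref{cor:tail}).

\para{3) The Threshold for Complete Re-identification.}We prove the explicit inequality $\rdb^2\le\rho+1/2$ (Theorem~\ref{thm:half}). Thus a constant fraction of the records resists every attack as soon as $\rho$ is bounded away from $1/2$ from below. This fails at $\rho=1/2$.

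\para{4) Consequences for PIE Privacy.}We show that the PIE, and its analog of any fixed order larger than one, grows by a bounded number of bits when the whole database leaks (Corollary~\ref{cor:pie}).

\para{Remark.}We do not determine the best value of $C_0$. It is at least $2$, and the value obtained from our proof is far too large for numerical use. The bounds in Proposition~\ref{prop:shannon} and Theorem~\ref{thm:half} have small explicit constants.

\para{Basic Notations.}We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $S+i$, $S-i$ for adding an element to a set and removing it. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. Information is measured in bits in the main text and in nats in the appendix. The squared Hellinger distance is $H^2(\mu,\mu')=\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2\le2$. All constants in $O(\cdot)$ are absolute.

\section{Related Work}
\label{sec:related}
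Section~\ref{sub:metrics} reviews measures of re-identification risk and guarantees from shuffling. Section~\ref{sub:perm} reviews inference about hidden permutations.

\subsection{Privacy Metrics}
\label{sub:metrics}
\para{PIE.}A mechanism provides PIE privacy with parameter $\alpha$ \cite{MT21} if $I(U;Y)\le\alpha$ for every joint distribution of the user $U$ and her personal data, where $Y$ is the obfuscated record. Fano's inequality turns this into a bound on $\rho$. The authors of \cite{MT21} ask how their theory changes when mutual information is replaced by Sibson's information of a higher order \cite{Verdu15}.

\para{Random-User and Matching Accuracy.}Our $\rho$ and $\rdb$ are the optimal accuracies in the random-user and matching settings of Carey \emph{et al.}~\cite{Carey23}. They prove that $\rho\le\rdb$ and that $n\rdb$ is at most the expected number of distinct records. The latter bound is trivial when all records are distinct, as is typical for high-dimensional data. Their separating example has $\rho=3/4$ and $\rdb=7/8$.

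\para{Shuffling.}Shuffling amplifies LDP \cite{Erlingsson19,Balle19}. For $1\le\epsilon_0\le\ln(n/(16\ln(2/\delta)))$, Feldman \emph{et al.}~\cite{FMT21} show that $n$ shuffled $\epsilon_0$-LDP reports are $(\epsilon,\delta)$-differentially private with $\epsilon=O(\sqrt{e^{\epsilon_0}\ln(1/\delta)/n})$. Su \emph{et al.}~\cite{Su25} show that a given user's $\epsilon_0$-LDP report is found with probability at most $e^{\epsilon_0}/n$. The arguments of \cite{Balle19,FMT21,Su25} extract a component that is common to the output distributions of all users. In our setting there need not be one, and most pairs of users may have disjoint supports.

\subsection{Hidden Permutations}
\label{sub:perm}
\para{Database Alignment.}Thresholds for recovering all or almost all of a hidden matching are known in several random models; e.g., \cite{CMK18,DWXY21}. Our main results concern the opposite regime, in which few records are identifiable, and they hold for every fixed population.

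\para{Compound Decisions.}Comparing rules that use one observation with permutation-invariant rules that use all of them is a classical problem \cite{HR55,GR09}. Han and Niles-Weed \cite{HNW24} and Liang and Han \cite{LH25} bound the distance between a permutation mixture and its i.i.d.\ counterpart. They also bound the additive gap in squared error for families such as the Gaussian and Poisson ones. Re-identification calls for a multiplicative comparison of very small probabilities, with no assumption on the family.

\para{Techniques.}The pairing procedure in our proof draws pairs from the channel overlap matrix of \cite{HNW24}, and it is related in spirit to the clone decomposition of \cite{FMT21}. Our splitting lemma rests on the projection property of likelihood ratios that underlies Fisher information inequalities; see \cite{KHJ05} for a discrete version. Theorem~\ref{thm:half} uses Alexandrov's inequality for permanents, the main tool in Egorychev's proof of the van der Waerden conjecture \cite{vL81}.

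\section{Linkage Loss}
\label{sec:loss}
We set up the model in Section~\ref{sub:framework}, define the linkage loss in Section~\ref{sub:def}, and record its basic properties in Section~\ref{sub:basic}.

\subsection{Pseudonymization/Identification Framework}
\label{sub:framework}
\para{Framework.}There are $n$ users. User $i$ produces a record $Y_i$ with distribution $P_i$ on a finite set $\calY$, and $Y_1,\dots,Y_n$ are independent. We call $(P_1,\dots,P_n)$ a \emph{population}. In the local model, $P_i$ is the output distribution of an obfuscation mechanism $\bmQ$ on the personal data of user $i$, conditioned on what the adversary knows about her. The case without obfuscation is included.

The pseudonymized database is $\bmY=(Y_{\pi(1)},\dots,Y_{\pi(n)})$, where $\pi$ is an independent uniform permutation. By symmetry it suffices to study the first position. Let $U=\pi(1)$ be its owner and $Y=Y_U$ its record. We discard symbols that no user can produce, and define
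\[
p_i(y)=\Pr(U=i\mid Y=y)=\frac{P_i(y)}{\sum_jP_j(y)},\qquad M_i=\Pr(U=i\mid\bmY).
\]
The adversary knows the population and has unlimited computing power. Her optimal success probabilities are
\[
\rho=\E\max_ip_i(Y)=\frac1n\sum_y\max_iP_i(y),\qquad \rdb=\E\max_iM_i .
\]
Equivalently, $n\rdb$ is the largest expected number of records that an attack on $\bmY$ can label correctly. Table~\ref{tab:notations} lists the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols.}
\label{tab:notations}
\begin{tabular}{l|l}
\hline
Symbol & Description\\
\hline
$P_i$ & Distribution of the record of user $i$.\\
$\bmY$, $Y$, $U$ & Database, its first record, and the owner of that record.\\
$p(Y)$, $M$ & Posterior vectors of $U$ given $Y$ and given $\bmY$.\\
$\rho$, $\rdb$ & Optimal re-identification probabilities from $Y$ and from $\bmY$.\\
$\xi_S$, $\mu_S$ & Histogram of the records of the users in $S$, and its distribution.\\
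$L$ & Linkage loss.\\
\hline
\end{tabular}
\end{table}

\subsection{Linkage Loss and Exposed Pairs}
\label{sub:def}
\begin{definition}[Linkage loss]
The \emph{linkage loss} is $L=\ln(M_U/p_U(Y))$. A pair $(i,y)$ with $P_i(y)>0$ is \emph{$(\epsilon,\delta)$-exposed} if
\[
\Pr(L>\epsilon\mid U=i,\,Y=y)>\delta .
\]
\end{definition}
The probability here is only over the records of the other users. Hence the set of exposed pairs is determined by the population, before any data are collected. A user who sends a record that is not exposed has a guarantee for that particular record.

\subsection{Basic Properties of the Linkage Loss}
\label{sub:basic}
For $S\subseteq[n]$, let $\xi_S$ be the histogram of $(Y_j)_{j\in S}$, and let $\mu_S$ be its distribution.

\begin{proposition}[Linkage loss as a likelihood ratio]
\label{prop:ratio}
Given $U=i$ and $Y=y$, the histogram $\xi$ of the other records has distribution $\mu_{[n]-i}$, and
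\begin{equation}
e^{-L}=\sum_{j=1}^np_j(y)\,\frac{\mu_{[n]-j}(\xi)}{\mu_{[n]-i}(\xi)} .
\label{eq:ratio}
\end{equation}
\end{proposition}
\begin{proof}
Given $U=j$, the other records are independent of $Y$. Their histogram has distribution $\mu_{[n]-j}$ and their order is uniform. Thus $M_j$ is proportional to $p_j(y)\mu_{[n]-j}(\xi)$.
\end{proof}

The other records therefore help exactly to the extent that they reveal who is missing from them. On the scale of Shannon information, an elementary argument limits this help.

\begin{proposition}[PIE of the database]
\label{prop:shannon}
$I(U;\bmY)\le I(U;Y)+\log e$.
\end{proposition}
\begin{proof}
The records are independent given $\pi$, so $I(\pi;\bmY)\le nI(U;Y)$. By symmetry,
$nH(U|\bmY)\ge H(\pi|\bmY)\ge\log n!-nI(U;Y)$, and $\log n!\ge n\log(n/e)$.
\end{proof}

Proposition~\ref{prop:shannon} says that $\E L\le1$. This would still allow a fraction of order $1/\ln(1/\rho)$ of the records to be identified with certainty. To obtain a fraction $O(\rho)$, we need to control the tail of $L$.

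\para{Remark.}Exposed pairs can exist even when every single-record posterior is at most $1/k$. Take $g$ groups of $k$ users. A member of group $a$ sends $(a,1)$ with probability $1/g$ and $(a,0)$ otherwise. One further user sends $(a,1)$ with $a$ uniform in $[g]$. The database shows which group has $k+1$ records, and with probability at least $1-k/g$ only one of them carries the flag $1$. The further user is then identified.

Independence cannot be dropped either. Let user $n$ send a marked copy of a uniform key $Z$, and let each user $i<n$ send $i+Z \bmod n$. Then $\rho=2/n$ and $\rdb=1$.

\section{Theoretical Analysis}
\label{sec:theory}
Section~\ref{sub:tail} bounds the probability of exposed pairs, and Section~\ref{sub:accuracy} derives the comparison of the two adversaries. Section~\ref{sub:complete} treats complete re-identification. Section~\ref{sub:implications} returns to PIE privacy. Appendix~\ref{app} contains all of the proofs.

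\subsection{Tail of the Linkage Loss}
\label{sub:tail}
Our main result is the following.

\begin{theorem}[Probability of exposure]
\label{thm:main}
There is an absolute constant $C$ such that for every population and all $\epsilon,\delta\in(0,1/2]$,
\[
\Pr\bigl[(U,Y)\text{ is $(\epsilon,\delta)$-exposed}\bigr]\le C\,\frac{\rho\ln(1/\delta)}{\epsilon^2}.
\]
\end{theorem}

In other words, all but a fraction $\gamma$ of the records enjoy $\epsilon=\sqrt{C\rho\ln(1/\delta)/\gamma}$, provided that this value is at most $1/2$. An $\epsilon_0$-LDP mechanism has $\rho\le e^{\epsilon_0}/n$. For constant $\gamma$, we thus obtain the expression in \cite{FMT21} with $e^{\epsilon_0}/n$ replaced by the actual re-identification risk. The two guarantees are different in kind. Ours limits the evidence about who owns a record, whereas differential privacy protects the personal data themselves.

The proof has two parts. First, we split the other users into random groups. Each group gives an independent lower estimate of its share of the sum (\ref{eq:ratio}), so the sum concentrates if a typical group already hides user $i$ moderately well. Second, we show that few pairs $(i,y)$ fail this condition. We pair the owner of each such record with another plausible owner, in such a way that ownership becomes a fair coin. Each failing pair then leaks information about its coin. However, a histogram can carry little more information about the coins than it could if the alphabet had only $n\rho$ symbols.

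The bound cannot be improved by more than a constant factor.

\begin{proposition}[Optimality]
\label{prop:lower}
There is an absolute $\delta_0>0$ with the following property. Let $0<\epsilon\le1/2$, $0<\delta\le\delta_0$, and $t=\lfloor\ln(1/\delta)/\epsilon^2\rfloor$. For all integers $g\ge1$ and $n\ge2gt$, there is a population with $g/n\le\rho\le3g/n$ and
\[
\Pr\bigl[(U,Y)\text{ is $(\epsilon,\delta)$-exposed}\bigr]\ge\frac{\rho\ln(1/\delta)}{48\,\epsilon^2}.
\]
\end{proposition}

\subsection{Identification Accuracy}
\label{sub:accuracy}
An adversary may have other goals than naming one user. We call $\Phi:[0,\infty)^n\to[0,\infty)$ a \emph{success measure} if it is non-decreasing in each coordinate, subadditive, positively homogeneous, and equal to $1$ on each standard basis vector. The largest coordinate corresponds to naming the owner. The sum of the $k$ largest coordinates corresponds to outputting $k$ candidates. The largest total over the blocks of a partition of $[n]$ corresponds to guessing an attribute of the owner. The last case also covers users who send several independent records, since each record can be treated as a separate user.

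\begin{theorem}[Database versus single record]
\label{thm:factor}
For every population, every success measure $\Phi$, and every $\epsilon\in(0,1/2]$,
\begin{equation}
\E\,\Phi(M)\le e^\epsilon\,\E\,\Phi(p(Y))+\frac{2C\rho}{\epsilon^2}.
\label{eq:factor}
\end{equation}
Consequently, $\E\,\Phi(M)\le C_0\,\E\,\Phi(p(Y))$ with $C_0=2+8C$. In particular,
\[
\rho\le\rdb\le C_0\,\rho .
\]
\end{theorem}

By (\ref{eq:factor}), the ratio even tends to $1$ for goals whose single-record success probability is much larger than $\rho$. Since Theorem~\ref{thm:factor} applies to every subpopulation, it also limits the chance of a lucky attack.

\begin{corollary}[Number of re-identified records]
\label{cor:tail}
For every attack on $\bmY$ and every integer $t\ge1$, the probability that at least $4C_0n\rho t$ records are labeled correctly is at most $e^{-t}$.
\end{corollary}

\subsection{Complete Re-identification}
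\label{sub:complete}
We next make the example of Section~\ref{sec:intro} precise.

\begin{proposition}[Pair mechanism]
\label{prop:pairs}
Let $2\le k\le n$. Let each user $i\in[k]$ send the unordered pair $\{i,j\}$ with $j$ uniform in $[k]-i$, and let all other users send one common symbol. Then $n\rho\le k/2+1$ and $n\rdb\ge k-O(\sqrt k)$. If $k=n$, then $\rho=1/2$ and $\rdb=1-O(n^{-1/2})$.
\end{proposition}

Hence $C_0$ cannot be replaced by a constant below $2$, even for small $\rho$. No population allows almost complete re-identification with a smaller single-record risk than this one.

\begin{theorem}[Threshold one half]
\label{thm:half}
For every population,
\[
\rdb^2\le\E\sum_iM_i^2\le\rho+\frac12 .
\]
In particular, every attack mislabels an expected fraction of at least $(1-2\rho)/4$ of the records.
\end{theorem}

\subsection{Implications for PIE Privacy}
\label{sub:implications}
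For a uniform $U$ and $\kappa\in(1,\infty]$, Sibson's information of order $\kappa$ \cite{Verdu15} can be written as
\begin{equation}
I_\kappa(U;Y)=\log n+\frac{\kappa}{\kappa-1}\log\E\|p(Y)\|_\kappa ,
\label{eq:sibson}
\end{equation}
where $\kappa/(\kappa-1)=1$ for $\kappa=\infty$. We say that $\bmQ$ provides \emph{PIE privacy of order $\kappa$} with parameter $\alpha$ if the definition in Section~\ref{sub:metrics} holds with $I_\kappa$ in place of $I$.

\begin{corollary}[PIE privacy after a full leak]
\label{cor:pie}
Suppose that $\bmQ$ provides PIE privacy of order $\kappa\in(1,\infty]$ with parameter $\alpha$ for $n$ users. Then every population generated by $\bmQ$ satisfies
\[
I_\kappa(U;\bmY)\le\alpha+\frac{\kappa}{\kappa-1}\log C_0,\qquad
\rdb\le C_0\left(\frac{2^\alpha}{n}\right)^{1-1/\kappa}.
\]
\end{corollary}

Together with Proposition~\ref{prop:shannon}, this justifies the use of single-record measures in the pseudonymization scenario of \cite{MT21}. A full leak adds a number of bits that depends neither on the mechanism, nor on the number of users, nor on the alphabet. The higher orders have a further benefit. For a fixed $\alpha$, Fano's inequality gives only $\rdb=O(1/\log n)$ from the PIE, whereas order $\infty$ gives $\rdb=O(2^\alpha/n)$.

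\section{Conclusion}
We compared an adversary who sees one pseudonymized record with an adversary who sees all of them. For independent users, their success probabilities differ by at most an absolute factor. We also determined, up to a constant, how many records can suffer a given linkage loss.

Two questions about sharp constants remain. Is $\rdb\le2\rho$ for every population? Can $\log e$ in Proposition~\ref{prop:shannon} be replaced by one bit? The pair mechanism shows that both would be best possible.

\appendix
\section{Proofs of Statements in Section~\ref{sec:theory}}
\label{app}
Throughout the appendix, let
\[
\nu(y)=\max_iP_i(y),\qquad m=\sum_y\nu(y)=n\rho\ge1,\qquad q(y)=\max_ip_i(y).
\]
Then $\sum_{i,y}P_i(y)q(y)=m$. The \emph{mass} of $\calB\subseteq[n]\times\calY$ is $\sum_{(i,y)\in\calB}P_i(y)=n\Pr[(U,Y)\in\calB]$. A \emph{scale} is a number in $\{1,1/2,1/4,\dots\}$. An \emph{$s$-sample} of a set contains each element independently with probability $s$.

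For a scale $s$ and $i\ne j$, define
\[
d_s(i,j)=\E\,H^2(\mu_{T+i},\mu_{T+j}),\qquad
v_s(i,y)=q(y)+s\sum_{j\ne i}p_j(y)\,d_s(i,j),
\]
where $T$ is an $s$-sample of $[n]\setminus\{i,j\}$. We prove Theorem~\ref{thm:main} using three lemmas. The first two show that $v_s$ is small for most pairs. The third relates $v_s$ to the linkage loss.

\begin{lemma}[Information in histograms]
\label{lem:coins}
For $\ell\in[N]$, let $F_\ell^0$ and $F_\ell^1$ be distributions on $\calY$ that are pointwise at most $\nu$. Independently for each $\ell$, toss a fair coin $c_\ell\in\{0,1\}$ and draw a record from $F_\ell^{c_\ell}$. Let $\zeta_\ell$ be the histogram of the first $\ell$ records. Then
\[
\sum_{\ell=1}^NI(c_\ell;\zeta_\ell)\le m\bigl(1+\ln(1+N/m)\bigr).
\]
\end{lemma}

\begin{proof}
Let $F_\ell=(F_\ell^0+F_\ell^1)/2$ and $G_\ell=F_1+\dots+F_\ell$. For a histogram $\zeta$, write $\zeta!=\prod_y\zeta(y)!$, and let $\zeta+y$ be $\zeta$ with one more copy of $y$. Put
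\[
z_\ell(\zeta)=\zeta!\Pr(\zeta_\ell=\zeta),\qquad
z_\ell^c(\zeta)=\zeta!\Pr(\zeta_\ell=\zeta\mid c_\ell=c),\qquad
a_\ell=\E\ln z_\ell(\zeta_\ell).
\]
Then $a_0=0$ and $I(c_\ell;\zeta_\ell)=\E\ln z_\ell^{c_\ell}(\zeta_\ell)-a_\ell$. For fixed $c$ and $y$,
\[
\E\,\frac{z_\ell^c(\zeta_{\ell-1}+y)}{z_{\ell-1}(\zeta_{\ell-1})}
\le\sum_\zeta\frac{z_\ell^c(\zeta+y)}{\zeta!}
=\E[\zeta_\ell(y)\mid c_\ell=c]\le G_{\ell-1}(y)+\nu(y).
\]
The $\ell$-th coin and record are independent of $\zeta_{\ell-1}$, so Jensen's inequality gives
\[
I(c_\ell;\zeta_\ell)\le a_{\ell-1}-a_\ell+\sum_yF_\ell(y)\ln\bigl(G_{\ell-1}(y)+\nu(y)\bigr).
\]
Summing over $\ell$ and bounding each lower Riemann sum by its integral, we obtain
\[
\sum_\ell I(c_\ell;\zeta_\ell)\le-a_N+\sum_y\int_0^{G_N(y)}\ln(x+\nu(y))\,dx .
\]
Independent Poisson counts with means $G_N(y)$ give $\zeta$ the probability $e^{-N}\prod_yG_N(y)^{\zeta(y)}/\zeta!$. The Kullback--Leibler divergence of the distribution of $\zeta_N$ from this one is non-negative. Hence
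\[
a_N\ge\sum_yG_N(y)\ln G_N(y)-N=\sum_y\int_0^{G_N(y)}\ln x\,dx .
\]
Finally, $\int_0^G\ln(1+\nu/x)\,dx=G\ln(1+\nu/G)+\nu\ln(1+G/\nu)\le\nu+\nu\ln(1+G/\nu)$. We sum this over $y$ and apply Jensen's inequality with the weights $\nu(y)/m$.
\end{proof}

\begin{lemma}[Pairing]
\label{lem:pairing}
Let $\calB$ have mass $W$, and let $\calS$ be a finite non-empty set of scales with largest element $s_0$. Then
\[
\sum_{s\in\calS}\ \sum_{(i,y)\in\calB}P_i(y)\,v_s(i,y)\le137\,m\bigl(|\calS|+\ln(1+s_0W/m)\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the procedure.} Draw independent uniform numbers $u_1,\dots,u_n\in[0,1]$. The classes $R_s=\{j:s/2<u_j\le s\}$, $s\in\calS$, are disjoint. We condition on $u_1,\dots,u_n$ until Step~4.

We process the classes in decreasing order of $s$ and write a transcript $\Gamma$. At the start of a class $R$, all of its members are \emph{free}. While a free user remains, we perform the following step. Choose a free user $i$ uniformly, inspect $y=Y_i$, and draw $j\in R$ with probability $P_j(y)/\sum_{l\in R}P_l(y)$. Call $(i,j,y)$ \emph{marked} if $i\ne j$ and at least one of $(i,y)$, $(j,y)$ is in $\calB$.
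\begin{itemize}
\item If $(i,j,y)$ is marked and $j$ is free, append the \emph{pair entry} $(\{i,j\},y)$ to $\Gamma$. Both users cease to be free. We call $j$ the \emph{hidden user} of the pair. Her record is not inspected.
\item Otherwise, append $(i,y)$ to $\Gamma$. Only $i$ ceases to be free.
\end{itemize}
At every stage, the uninspected records are independent and have their original distributions. Suppose that $f$ users are free, including $i$ and $j$. Then the step forms a pair through a given marked triple $(i,j,y)$ with probability $w(i,j,y)/f$, where
\[
w(i,j,y)=\frac{P_i(y)P_j(y)}{\sum_{l\in R}P_l(y)}\qquad(0/0=0).
\]
This weight is symmetric in $i$ and $j$, and the later steps do not depend on which of the two is hidden. Therefore, given $\Gamma$, the hidden users of the pairs are determined by independent fair coins. Given these coins as well, their records are independent and have their original distributions.

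\emph{Step 2: the probability of a pair.} For $j\in R$ we have $\sum_{i\in R}\sum_yw(i,j,y)=1$. So a given user ceases to be free in a step with probability at most $2/f$. While distinct users $i$ and $j$ are both free, a step removes at least one of them with probability between $2/f$ and $4/f$. This eventually happens exactly once. Hence the expected sum of $1/f$, over the steps at whose start both are free, lies in $[1/4,1/2]$. It follows that
\begin{equation}
\tfrac14w(i,j,y)\le\Pr[\text{the marked triple $(i,j,y)$ forms a pair}]\le\tfrac12w(i,j,y).
\label{eq:pairprob}
\end{equation}

\emph{Step 3: the information about one coin.} For each pair entry, let $c$ be its coin. Let $\zeta$ be the histogram of the records of the hidden users of this pair and all later pairs. Let $J$ be the mutual information between $c$ and $\zeta$ conditional on the realized transcript. If there are $N$ pairs, Lemma~\ref{lem:coins}, applied to them in reverse order, gives
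\begin{equation}
\sum_{\text{pairs}}J\le m\bigl(1+\ln(1+N/m)\bigr).
\label{eq:Jupper}
\end{equation}

Now condition only on an initial segment of $\Gamma$ that ends with a pair entry $(\{i,j\},y)$ in the class $R_s$. The coin $c$ of this entry is independent of $\Gamma$, so the conditional expectation of its $J$ is $I(c;\zeta\mid\Gamma)=I(c;\zeta,\Gamma)$. Let $T$ consist of the users who are still free and the members of later classes. Adding to $\zeta$ the records written in the later entries gives the histogram of the records of $T$ and of the hidden user of this pair. Depending on $c$, it has distribution $\mu_{T+i}$ or $\mu_{T+j}$.

By Pinsker's inequality, a sample from $\mu$ or $\mu'$, selected by a fair coin, carries information at least $\frac14\sum(\mu-\mu')^2/(\mu+\mu')\ge\frac14H^2(\mu,\mu')$ about the coin. Moreover, $T$ is contained in $T_s=\{l:u_l\le s\}\setminus\{i,j\}$, and adding independent records does not increase $H^2$. Thus the conditional expectation of $J$ is at least
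\begin{equation}
\tfrac14H^2(\mu_{T_s+i},\mu_{T_s+j}).
\label{eq:Jlower}
\end{equation}

\emph{Step 4: averaging over the classes.} The marked triples of a class $R$ have total weight at most $2\sum_{(i,y)\in\calB,\,i\in R}P_i(y)$. By (\ref{eq:pairprob}), $\E N\le\sum_{s\in\calS}(s/2)W\le s_0W$.

Fix $s$, $y$, and $i\ne j$. Write $q=q(y)$ and $p(S)=\sum_{l\in S}p_l(y)$. The event $i,j\in R_s$ has probability $s^2/4$. Given this event, $T_s$ is an $s$-sample of $[n]\setminus\{i,j\}$, and $p(R_s)\le2q+p(T_s)$. Here $p(T_s)$ has mean at most $s$ and variance at most $sq$. So $p(R_s)>2s$ has conditional probability at most $4q/s$. This is Chebyshev's inequality if $q\le s/4$, and is trivial otherwise. Since $H^2\le2$,
\[
\E\bigl[w(i,j,y)H^2(\mu_{T_s+i},\mu_{T_s+j})\bigm|i,j\in R_s\bigr]
\ge P_i(y)p_j(y)\,\frac{d_s(i,j)-8q/s}{2s}.
\]
We combine this with (\ref{eq:pairprob}) and (\ref{eq:Jlower}), keeping only the triples with $(i,y)\in\calB$:
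\[
\E\sum_{\text{pairs}}J\ge\frac1{128}\sum_{s\in\calS}\ \sum_{(i,y)\in\calB}P_i(y)\bigl(v_s(i,y)-9q(y)\bigr).
\]
By (\ref{eq:Jupper}) and Jensen's inequality, the left side is at most $m(1+\ln(1+s_0W/m))$. The lemma follows from $\sum_{i,y}P_i(y)q(y)=m$.
\end{proof}

Next fix $(i,y)$, and abbreviate $p_j=p_j(y)$, $q=q(y)$, and $v_s=v_s(i,y)$. For $S\subseteq[n]-i$ and $j\in S$, define the random variables
\[
V_{S,j}=\frac{\mu_{S-j+i}(\xi_S)}{\mu_S(\xi_S)},\qquad X_S=\sum_{j\in S}p_jV_{S,j}.
\]
For a scale $s$ and $\lambda>0$, let $S$ be an $s$-sample of $[n]-i$, independent of the records, and put
\[
D_s=s-X_S,\qquad\psi_s(\lambda)=\ln\E\,e^{\lambda D_s}.
\]
By Proposition~\ref{prop:ratio}, given $(U,Y)=(i,y)$ we have
\begin{equation}
1-e^{-L}\le D_1 .
\label{eq:LD}
\end{equation}

\begin{lemma}[Splitting]
\label{lem:split}
For every $\lambda>0$ and all scales $s'\le s$,
\begin{align}
\psi_s(\lambda)&\le(s/s')\,\psi_{s'}(\lambda),\label{eq:subadd}\\
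\E\,e^{\min\{\lambda D_s,1\}}&\le1+2\lambda v_s+76\lambda^2s\,v_s .\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
Let $S$ be the disjoint union of $S_1$ and $S_2$, and let $j\in S_1$. For every $\xi$ with $\mu_S(\xi)>0$,
\[
\mu_S(\xi)\,\E[V_{S_1,j}\mid\xi_S=\xi]
=\sum_{\xi':\,\mu_{S_1}(\xi')>0}\mu_{S_1-j+i}(\xi')\,\mu_{S_2}(\xi-\xi')\le\mu_{S-j+i}(\xi).
\]
Therefore $X_S\ge\E[X_{S_1}+X_{S_2}\mid\xi_S]$. Put $\varphi(S)=\E e^{-\lambda X_S}\le1$ for a fixed set $S$. Since $X_{S_1}$ and $X_{S_2}$ are independent, Jensen's inequality gives $\varphi(S)\le\varphi(S_1)\varphi(S_2)$. In particular, $\varphi$ is non-increasing under inclusion.

For $s\le1/2$, give each $j\ne i$ an independent label $-1$, $0$, or $1$ with probabilities $s$, $1-2s$, and $s$. Let $S_1$ and $S_2$ be the users labeled $1$ and $-1$. Each is an $s$-sample, and their union is a $2s$-sample. Harris's inequality \cite{Harris60} states that a non-increasing and a non-decreasing function of independent real variables have non-positive covariance. It applies to $\varphi(S_1)$ and $\varphi(S_2)$ as functions of the labels. Thus $\psi_{2s}(\lambda)\le2\psi_s(\lambda)$, and (\ref{eq:subadd}) follows by iteration.

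To prove (\ref{eq:mgf}), first fix $S$. Let $\tilde V_j=\min\{V_{S,j},4\}$ and $h_j=H^2(\mu_{S-j+i},\mu_S)$. We have $|1-\tilde V_j|\le3|1-\sqrt{V_{S,j}}|$. Also, $x^2-4z^2\le\frac43(x-z)^2$ for all real $x,z$. These give
\[
\E(1-\tilde V_j)^2\le9h_j,\qquad
\E(1-\tilde V_j)=\sum_\xi\bigl(\mu_{S-j+i}(\xi)-4\mu_S(\xi)\bigr)_+\le2h_j .
\]
Now let $S$ be an $s$-sample, and put
\[
a=\sum_{j\in S}p_j,\qquad h=\sum_{j\in S}p_jh_j\le2a,\qquad
Z=(s-a)+\sum_{j\in S}p_j(1-\tilde V_j)\ge D_s .
\]
Then $\E h=v_s-q$, $\E(s-a)=sp_i\le q$, and $\E(s-a)^2\le sq+s^2q^2\le2sq$. Hence $\E Z\le2v_s$. Moreover, $ah\le2sh+2a(a-2s)_+\le2sh+2(s-a)^2$. By the Cauchy--Schwarz inequality,
\[
\E Z^2\le2\,\E(s-a)^2+18\,\E[ah]\le76sq+36s(v_s-q)\le76s\,v_s .
\]
Since $e^{\min\{x,1\}}\le1+x+x^2$ for all real $x$, we obtain (\ref{eq:mgf}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Probability of exposure)]
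Let $K$ be the smallest power of two with $K\ge128$ and $79K^{-4}\le\epsilon/4$. Let $\lambda$ be the smallest power of two with $\lambda\ge K$ and $\lambda\ge4\ln(1/\delta)/\epsilon$. Then
\begin{equation}
K^4\lambda=O\bigl(\ln(1/\delta)/\epsilon^2\bigr).
\label{eq:Klambda}
\end{equation}
Let $s'=1/(K\lambda)$, and let $\calS$ be the set of scales in $[1/\lambda,K/\lambda]$, so that $|\calS|=1+\log K$. Consider two conditions on a pair $(i,y)$:
\[
\text{(a)}\ \ v_{s'}(i,y)\le\frac1{K^3\lambda},\qquad\qquad
\text{(b)}\ \ v_s(i,y)\le\frac1{K^4\lambda}\ \text{ for some }s\in\calS .
\]

\emph{A pair that satisfies both conditions is not exposed.} Take $s$ as in (b). Since $K\lambda D_{s'}\le K\lambda s'=1$, (\ref{eq:mgf}) and (a) give $\psi_{s'}(K\lambda)\le78K\lambda v_{s'}\le78K^{-2}$. As $s/s'\le K^2$, (\ref{eq:subadd}) gives $\psi_s(K\lambda)\le78$.

On the event $\lambda D_s>1$ we have $e^{\lambda D_s}\le e^{K\lambda D_s-(K-1)}$. Using (\ref{eq:mgf}) and $\lambda s\ge1$, we get
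\[
\E e^{\lambda D_s}\le\E e^{\min\{\lambda D_s,1\}}+e^{79-K}\le1+78\lambda^2s\,v_s+K^{-4},
\]
because $e^{79-K}\le K^{-4}$ for $K\ge128$. By (\ref{eq:subadd}), (b), and $1/s\le\lambda$,
\[
\psi_1(\lambda)\le\psi_s(\lambda)/s\le79\lambda K^{-4}\le\lambda\epsilon/4 .
\]
Since $1-e^{-\epsilon}\ge\epsilon/2$, (\ref{eq:LD}) and Markov's inequality yield
\[
\Pr(L>\epsilon\mid U=i,Y=y)\le\Pr(D_1>\epsilon/2)\le e^{-\lambda\epsilon/4}\le\delta .
\]

\emph{Few pairs violate a condition.} Write the mass of the pairs that violate (a) as $xK^4\lambda m$. Lemma~\ref{lem:pairing} with the single scale $s'$ gives
\[
Kx\le137\bigl(1+\ln(1+K^3x)\bigr).
\]
Write the mass of the pairs that violate (b) as $x'K^4\lambda m$. Lemma~\ref{lem:pairing} with the scales $\calS$ gives
\[
|\calS|\,x'\le137\bigl(|\calS|+\ln(1+K^5x')\bigr).
\]
We use $\ln(1+K^rx)\le r\ln K+\ln(1+x)$ and divide by $K$ and $|\calS|$, respectively. Both $x$ and $x'$ then satisfy $x\le137(6+\ln(1+x))$, so both are $O(1)$. The exposed pairs therefore have mass $O(K^4\lambda m)$. Dividing by $n$ and using (\ref{eq:Klambda}) completes the proof.
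\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower} (Optimality)]
Form $g$ groups of $2t$ users, each group with its own two symbols $a$ and $b$. In each group, $t$ users always send $a$. The other $t$ users send $a$ with probability $1/8$ and $b$ otherwise. Any remaining users send one further symbol. Then $g\le m\le15g/8+1\le3g$.

Let $i$ be a user of the second kind who sends $a$. Then $p_i(a)=1/(9t)$. The database determines the number $B$ of users of the second kind in her group who sent $a$, and $M_i=B/(t(t+B))$. Thus $L=\ln(9B/(t+B))$. If $B\ge(1+2\epsilon)t/8$, then $e^L\ge9(1+2\epsilon)/(9+2\epsilon)\ge1+1.6\epsilon>e^\epsilon$.

Given that $i$ sent $a$, $B$ stochastically dominates $\mathrm{Bin}(t,1/8)$. Let $\bar{\mathcal N}$ be the standard normal tail function. Slud's inequality \cite{Slud77} states that $\Pr(\mathrm{Bin}(t,r)\ge k)\ge\bar{\mathcal N}((k-tr)/\sqrt{tr(1-r)})$ for $r\le1/4$ and integers $k$ with $tr\le k\le t$. With $k=\lceil(1+2\epsilon)t/8\rceil$, it gives
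\[
\Pr(L>\epsilon\mid U=i,Y=a)\ge\bar{\mathcal N}(\epsilon\sqrt t+4)\ge\bar{\mathcal N}\bigl(\sqrt{\ln(1/\delta)}+4\bigr).
\]
The right side is $\delta^{1/2+o(1)}$ as $\delta\to0$, so it exceeds $\delta$ for $\delta\le\delta_0$. The exposed pairs thus have probability at least $gt/(8n)\ge\rho t/24\ge\rho\ln(1/\delta)/(48\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor} (Database versus single record)]
The probability that $(U,Y)$ is $(\epsilon,\delta)$-exposed is non-increasing in $\delta$. By Theorem~\ref{thm:main},
\[
\Pr(L>\epsilon)=\int_0^1\Pr[(U,Y)\text{ is $(\epsilon,\delta)$-exposed}]\,d\delta
\le\frac{2C\rho}{\epsilon^2}\int_0^{1/2}\ln\frac1\delta\,d\delta\le\frac{2C\rho}{\epsilon^2}.
\]
Let $M'_i=M_i$ if $M_i>e^\epsilon p_i(Y)$, and $M'_i=0$ otherwise. Then $M\le e^\epsilon p(Y)+M'$ coordinatewise, and $\E\|M'\|_1=\Pr(L>\epsilon)$. Every success measure satisfies $\|x\|_\infty\le\Phi(x)\le\|x\|_1$. Hence $\Phi(M)\le e^\epsilon\Phi(p(Y))+\|M'\|_1$, which proves (\ref{eq:factor}). The bound with $C_0$ follows by taking $\epsilon=1/2$, because $\rho\le\E\Phi(p(Y))$. Finally, $\rho\le\rdb$ because $Y$ is a part of $\bmY$.
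\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail} (Number of re-identified records)]
We may assume that the attack is deterministic. Let $N$ be the number of records that it labels correctly. Color the users independently and uniformly with $t$ colors, and let $N_l$ count the correctly labeled records whose owners have color $l$. Then
\[
\E[N(N-1)\cdots(N-t+1)]=t^t\,\E[N_1\cdots N_t].
\]
Fix the coloring. Given $\bmY$ and the color of the owner of each position, the assignments of positions to users are independent across colors. The conditional mean of $N_l$ is at most the conditional mean number $J_l$ of successes of the optimal attack on the database of color $l$ alone. Since $J_l$ depends only on the histogram of that color, $J_1,\dots,J_t$ are independent. Theorem~\ref{thm:factor} for this subpopulation gives $\E J_l\le C_0m$.

The factorial moment above is therefore at most $(C_0mt)^t$. If $N\ge4C_0mt$, each of its $t$ factors is at least $eC_0mt$. Markov's inequality finishes the proof.
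\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs} (Pair mechanism)]
Each of the $\binom k2$ pairs has $\nu=1/(k-1)$, which gives the claims on $\rho$. The records of the first $k$ users form the undirected multigraph of a uniformly random map $[k]\to[k]$ without fixed points. Each component has exactly one cycle, where a double edge counts as a cycle. An edge outside the cycle belongs to its endpoint farther from the cycle. Hence only users on cycles can be mislabeled. A given user lies on a cycle with probability
\[
\frac1{k-1}\sum_{\ell=2}^k\ \prod_{r=1}^{\ell-2}\Bigl(1-\frac r{k-1}\Bigr)=O(k^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half} (Threshold one half)]
We consider lists with one record too many. Fix $\theta=(y_0,\dots,y_n)\in\calY^{n+1}$, and let $A$ be the $n\times(n+1)$ matrix $A_{ia}=P_i(y_a)$. Let $z_a$ be the permanent of $A$ without column $a$. For $a\ne b$, let $B^i_{ab}$ be the permanent of $A$ without row $i$ and columns $a,b$, and put $B^i_{aa}=0$. Let $\sigma_i=\sum_aA_{ia}z_a$. Expanding along row $i$ gives
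\begin{equation}
\sum_bA_{ib}B^i_{ab}=z_a,\qquad\text{and hence}\qquad
\sigma_i=\sum_{a',b}A_{ia'}A_{ib}B^i_{a'b}\ge2A_{ia}z_a .
\label{eq:row}
\end{equation}
If $z_b>0$, then $M^b_{ia}=A_{ia}B^i_{ab}/z_b$ is the posterior probability that user $i$ owns position $a$ in the database obtained by deleting position $b$. The rows of $M^b$, and its columns other than $b$, sum to $1$.

Alexandrov's inequality \cite{vL81} states that for non-negative vectors $r_1,\dots,r_{n-1},u,v\in\mathbb R^{n+1}$,
\[
\operatorname{per}(r_1,\dots,r_{n-1},u,v)^2\ge\operatorname{per}(r_1,\dots,r_{n-1},u,u)\operatorname{per}(r_1,\dots,r_{n-1},v,v).
\]
Take $u$ to be row $i$ of $A$ and $r_1,\dots,r_{n-1}$ the other rows. Let $v$ have the entries $\tau>0$ and $1/\tau$ at distinct positions $a$ and $b$, and zeros elsewhere. This gives $(\tau z_a+z_b/\tau)^2\ge2\sigma_iB^i_{ab}$. Taking the infimum over $\tau$, we get $\sigma_iB^i_{ab}\le2z_az_b$.

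For $\sigma_i>0$, put $\omega_{ia}=A_{ia}z_a/\sigma_i$. We have shown that
\begin{equation}
\sum_a\omega_{ia}=1,\qquad\omega_{ia}\le\tfrac12,\qquad M^b_{ia}\le2\omega_{ia}\ \text{ whenever }z_b>0.
\label{eq:dom}
\end{equation}
Let $g_i=\sigma_i\sum_a\omega_{ia}(1-2\omega_{ia})$. If $\sigma_i=0$, put $g_i=0$; such users contribute zero to both sides below. By (\ref{eq:row}) and (\ref{eq:dom}),
\begin{equation}
\sum_{b:\,z_b>0}A_{ib}z_b\sum_a(M^b_{ia})^2
\le\sum_a2\omega_{ia}A_{ia}\sum_bA_{ib}B^i_{ab}
=2\sigma_i\sum_a\omega_{ia}^2=\sigma_i-g_i .
\label{eq:half1}
\end{equation}
Next choose any $b$ with $z_b>0$. Using the row and column sums of $M^b$ and then (\ref{eq:dom}),
\begin{equation}
\sum_a\nu(y_a)z_a\ge\sum_{i,a}M^b_{ia}A_{ia}z_a
=\sum_i\frac{\sigma_i}2\Bigl(1-\sum_aM^b_{ia}(1-2\omega_{ia})\Bigr)
\ge\sum_i\Bigl(\frac{\sigma_i}2-g_i\Bigr).
\label{eq:half2}
\end{equation}
If there is no such $b$, both ends of (\ref{eq:half2}) are zero.

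We now sum over $\theta$ and divide by $(n+1)!$. For each $b$, the number $z_b/n!$ is the probability that $\bmY$ equals $\theta$ with position $b$ deleted, and it does not depend on $y_b$. Hence $\sigma_i$ becomes $1$, and the left side of (\ref{eq:half2}) becomes $m$. By symmetry of the positions, the left side of (\ref{eq:half1}), summed over $i$, becomes $n\,\E\sum_iM_i^2$. If $\sum_ig_i$ becomes $\bar g$, we obtain
\[
n\,\E\sum_iM_i^2\le n-\bar g\le\frac n2+m .
\]
Jensen's inequality gives $\rdb^2\le\E\sum_iM_i^2$. The last claim follows from $1-\rdb\ge(1-\rdb^2)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pie} (PIE privacy after a full leak)]
The norm $\|\cdot\|_\kappa$ is a success measure, so $\E\|M\|_\kappa\le C_0\E\|p(Y)\|_\kappa$ by Theorem~\ref{thm:factor}. The first claim follows from (\ref{eq:sibson}), applied to $Y$ and to $\bmY$. The second follows from $\rdb\le\E\|M\|_\kappa$ and $\E\|p(Y)\|_\kappa\le(2^\alpha/n)^{1-1/\kappa}$.
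\end{proof}

\end{document}
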